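# Accuracy Limits of Synchrosqueezed Transforms and an Ingham Inequality for Chirps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synchrosqueezed wave packet transforms estimate the local wave vectors of $K$ superposed components whose frequencies are at least of order $N$. Their theory assumes that wave vectors of size $\nu$ are at least about $\nu^s$ apart, with $1/2<s<1$. We ask how accurate any estimator can be on this class, and whether the condition $s>1/2$ is needed.

Let $K$ be fixed, let $N$ be large, and allow a perturbation of sufficiently small supremum norm $\varepsilon$. If $s>1/2$ and $K\ge3$, the optimal worst-case relative error for the set of wave vectors has order $N^{-s}+\sqrt{\varepsilon/N}$ in every dimension, and a synchrosqueezed transform attains it. In one dimension, for $K\ge4$, the same order holds for all $0<s\le1/2$. In two or more dimensions, for $s<1/2$ and $K$ above an absolute constant, no estimator has a smaller worst-case error than the one that always returns zero, even without noise.

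Two facts cause this difference. On an interval of length $2\pi$, any $K$ chirps whose angular frequencies stay at least $1$ apart satisfy an Ingham inequality in the supremum norm, with a constant depending only on $K$ and no restriction on the chirp rates. In the plane, finitely many waves of unit amplitude with uniformly separated wave vectors can sum to zero identically.

**Keywords.** Synchrosqueezed transforms, local wave vectors, identifiability, optimal recovery, Ingham inequality, planar linkages.

**AMS subject classifications:** 42A99, 42C15 and 94A12.

## 1 Introduction

### 1.1 Problem statement

Oscillatory signals and images are often modeled as

$$
g(x)=\sum_{k=1}^K\alpha_k(x)e^{2\pi iN_k\phi_k(x)}+e(x),\qquad x\in\mathbb R^n. \tag{1}
$$

Here the amplitudes $\alpha_k$ and phases $\phi_k$ vary slowly, the numbers $N_k\ge N$ are large, and $e$ is a perturbation. The task is to estimate the local wave vectors $\xi_k=N_k\nabla\phi_k$, called instantaneous frequencies when $n=1$.

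Noise is one obstacle to this task. Another is that the same function may have several admissible decompositions with different wave vectors. This paper measures the combined effect of this ambiguity and of a small bounded perturbation.

### 1.2 Synchrosqueezed transforms and identifiability

Daubechies, Lu and Wu [2] proved that the synchrosqueezed wavelet transform recovers well-separated instantaneous frequencies. The synchrosqueezed wave packet transform (SSWPT) of [10, 12] allows smaller gaps, of order $|\xi_k|^s$ with $1/2<s<1$.

Yang and Ying [13] analyzed the accuracy and robustness of the SSWPT; see also the revised version [11]. For noiseless 1D data, they bound the relative error by $\sqrt\tau$, and by $\sqrt\tau N_k^{-s/2}$ above a higher threshold, provided $N\gtrsim\max\{\tau^{-1/(2s-1)},\tau^{-1/(1-s)}\}$. When $N_k\simeq N$, these bounds do not go below $N^{-1/6}$ and $N^{-1/2}$, respectively. The authors stress that their theorems need $s>1/2$.

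Uniqueness of the decomposition up to a small error was proved in related 1D models by Chen, Cheng and Wu [1], Liu, Shi and Hou [7], and Kowalski, Meynard and Wu [6]. These results are upper bounds, and they assume a modulation that is slow relative to the gaps. An example in [7] shows non-uniqueness when two frequencies meet. Three questions remain.

1. What is the best accuracy on the class of [13], and can the SSWPT attain it?
2. If $s\le1/2$, a frequency can move by more than one gap during the time needed to resolve that gap. Can the frequencies still be located?
3. Does the answer depend on the dimension?

The table gives the order of the optimal relative error for noiseless data, for fixed $K$ and large $N$. The number $K_0$ is an absolute constant.

| | $0<s<1/2$ | $1/2<s<1$ |
|---|---|---|
| $n=1$ | $N^{-s}$ for $K\ge4$ | $N^{-s}$ for $K\ge3$ |
| $n\ge2$ | $1$ for $K\ge K_0$ | $N^{-s}$ for $K\ge3$ |

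A small perturbation of supremum norm $\varepsilon$ adds $\sqrt{\varepsilon/N}$ to each entry $N^{-s}$. The SSWPT attains the right column.

### 1.3 Significance of this work

The lower bounds in the table come from pairs of decompositions with exactly the same sum. They therefore hold under any additive noise and for every method, including compactly supported and higher-order synchrosqueezed transforms.

The upper left entry rests on an inequality of independent interest. Ingham [5] proved that exponentials with constant frequencies and gaps at least $1$ satisfy a lower $L^2$ bound on every interval longer than $2\pi$. We show that the critical length is still $2\pi$ when the frequencies vary arbitrarily, as long as the gaps persist. The price is a supremum norm and a constant depending on $K$. Ingham inequalities with non-linear phases are also studied in [3], for dispersive trigonometric sums restricted to curves. Our phases have no structure beyond the gap condition.

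We regard the terms of a superposition as the bars of a planar linkage. The signed area of a linkage is a well-studied function; see [9] and its references. We use it as a monotone quantity, in the manner of a virial argument. The reduction of lower bounds to pairs of signals is standard in optimal recovery [8]. The upper bound for $s>1/2$ follows the method of [2, 10, 13] with a constant threshold. The new contributions are the matching examples, the Ingham inequality with its 1D consequence, and the vanishing superposition in 2D.

### 1.4 Organization

Section 2 treats $s>1/2$. Sections 3 and 4 treat $s\le1/2$ in one and in higher dimensions, respectively. Section 5 lists what remains open. The proofs are in Appendices A to C.

## 2 Wide separation: optimality of the SSWPT

### 2.1 The definition of the signal class and the SSWPT

We use Definitions 3.5 and 3.6 of [13] in every dimension and for every $s\in(0,1)$.

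**Definition 2.1.** A function $\alpha e^{2\pi iN\phi}$ on $\mathbb R^n$ is an intrinsic mode type function (IMT) of type $(M,N)$ if $\alpha$ and $\phi$ are real and smooth, and

$$
1/M\le\alpha\le M,\quad|\nabla\alpha|\le M,\quad 1/M\le|\nabla\phi|\le M,\quad|\nabla^2\phi|\le M.
$$

**Definition 2.2.** The class $F(M,N,K,s)$ consists of the families $\mathbf f=(f_1,\dots,f_K)$ with the following properties. Each $f_k$ is an IMT of type $(M,N_k)$ with $N_k\ge N$. For all $a,b\in\mathbb R^n$, at most one $k$ satisfies $|a-\xi_k(b)|\le|a|^s$.

We write $f=\sum_kf_k$ and $\Lambda_{\mathbf f}(b)=\{\xi_1(b),\dots,\xi_K(b)\}$. Taking $a=\xi_k(b)$ shows that

$$
|\xi_j(b)-\xi_k(b)|>|\xi_k(b)|^s\qquad(j\ne k). \tag{2}
$$

An estimator is any map that assigns a set $S(g,b)\subset\mathbb R^n$ to data $g$ and a point $b$. It may depend on the parameters of the class and on $\varepsilon$. Our error measure penalizes both missed and spurious wave vectors.

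**Definition 2.3.** Let $\operatorname{err}(S,\Lambda)$ be the infimum of all $\rho$ such that each $v\in S$ satisfies $|v-\xi|\le\rho|\xi|$ for some $\xi\in\Lambda$, and each $\xi\in\Lambda$ satisfies this inequality for some $v\in S$. The optimal error is

$$
\mathcal E(N,\varepsilon)=\inf_S\ \sup_{\mathbf f\in F(M,N,K,s)}\ \sup_{\|e\|_\infty\le\varepsilon}\ \sup_b\ \operatorname{err}\big(S(f+e,b),\Lambda_{\mathbf f}(b)\big).
$$

The trivial estimator $S=\{0\}$ shows that $\mathcal E\le1$.

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\chi(\zeta)=1$ for $|\zeta|\le1/2$ and $\chi(\zeta)=0$ for $|\zeta|\ge1$. For a smooth $h$ supported in the unit ball, let $\Pi^h_{a,B}$ be the Fourier multiplier with symbol $h((\xi-a)/B)$, that is,

$$
\Pi^h_{a,B}g(x)=\int g(x-y)\,B^n\check h(By)\,e^{2\pi ia\cdot y}\,dy.
$$

**Definition 2.4.** The wave packet transform with mother wave packet $\check\chi$ and geometric parameter $t$, and its wave vector estimate, are

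$$
W_g(a,b)=|a|^{-nt/2}\,\Pi^\chi_{a,|a|^t}g(b),\qquad v_g(a,b)=\frac{\nabla_bW_g(a,b)}{2\pi iW_g(a,b)}.
$$

A pair $(a,b)$ is *retained* if $|a|\ge N/M$ and $|W_g(a,b)|\ge|a|^{-nt/2}/(2M)$. The SSWPT estimator at $b$ is the set of values $\Re v_g(a,b)$ over retained pairs.

### 2.2 Analysis of the optimal error

Throughout the paper, $n$, $K$, $s$ and $M\ge2$ are fixed. Implicit constants and the positive constants $N_0,\varepsilon_0$ may depend on them. The proofs for this section are in Appendix A.

**Theorem 2.5.** *Let $n\ge1$, $1/2<s<1$ and $K\ge3$. For $N\ge N_0$ and $0\le\varepsilon\le\varepsilon_0$,*

$$
\mathcal E(N,\varepsilon)\simeq N^{-s}+\sqrt{\varepsilon/N}.
$$

*The SSWPT estimator attains this order when $N^t=\min\{N^s,\sqrt{N/\varepsilon}\}$.*

The upper bound relies on two lemmas. In both, $g=f+e$ with $\mathbf f\in F(M,N,K,s)$ and $\|e\|_\infty\le\varepsilon$.

**Lemma 2.6.** *Let $0<s<1$, let $h$ be smooth and supported in the unit ball, and let $0<B\le|a|/2$. Then, uniformly in $x$ and with a constant that also depends on $h$,*

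$$
\Pi^h_{a,B}g(x)=\sum_kh\Big(\frac{\xi_k(x)-a}{B}\Big)f_k(x)+O\Big(\frac{|a|}{B^2}+\varepsilon\Big).
$$

**Lemma 2.7.** *Let $1/2<t\le s$, and let $N^{1-2t}+\varepsilon$ be sufficiently small. Then every pair $(\xi_k(b),b)$ is retained. For every retained pair $(a,b)$, exactly one $k$ satisfies $|a-\xi_k(b)|\le|a|^t$, and*

$$
|v_g(a,b)-\xi_k(b)|\lesssim|\xi_k(b)|^{1-t}+\varepsilon|\xi_k(b)|^t.
$$

*The constants do not depend on $t$.*

The lower bound $N^{-s}$ holds because an arm with three bars can move while its tip stays fixed. This motion changes the phases without changing the amplitudes or the sum. An arm with two bars has no such motion in general position, and the optimal error is then smaller.

**Theorem 2.8.** *Let $n=1$, $1/2<s<1$ and $K=2$. For $N\ge N_0$, we have $\mathcal E(N,0)\simeq N^{-(1+s)/2}$.*

Thus the hypothesis $K\ge3$ in Theorem 2.5 cannot be dropped.

## 3 Narrow separation in 1D

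### 3.1 The definition of the pooled estimator

When $s\le1/2$, a wave packet that is short enough to follow one component may see several components at once, and these may cancel. We therefore take the largest coefficient over a longer time interval.

**Definition 3.1.** Fix $L,\tau>0$. For $|a|\ge N/M$, put $T=2|a|^{-s}$ and $B_j=8^jL|a|^{1-s}$. The pooled estimator is

$$
S(g,b)=\Big\{a:\ |a|\ge N/M,\ \ \max_{1\le j\le K}\ \max_{b\le x\le b+T}|\Pi^\chi_{a,B_j}g(x)|\ge\tau\Big\}.
$$

Its wave packets have geometric parameter $1-s$.

### 3.2 Analysis of the pooled estimator

The next theorem limits the duration of a cancellation. The proofs for this section are in Appendix B.

**Theorem 3.2.**

*(i) For each $K$ there is $\kappa_K>0$ with the following property. If $\theta_1,\dots,\theta_K\in C^1[0,2\pi]$ are real and $\theta_{k+1}'-\theta_k'\ge1$ for $1\le k<K$, then for all $c\in\mathbb C^K$,*

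$$
\max_{0\le x\le2\pi}\Big|\sum_{k=1}^Kc_ke^{i\theta_k(x)}\Big|\ge\kappa_K\Big(\sum_{k=1}^K|c_k|^2\Big)^{1/2}.
$$

*(ii) For each $\ell<2\pi$, there are $K$, smooth real phases with $\theta_{k+1}'-\theta_k'\ge1$, and $c\ne0$ such that $\sum_kc_ke^{i\theta_k}=0$ on $[0,\ell]$.*

Part (i) needs no upper bound on any derivative. It is false in $L^2$, even for $K=2$. Indeed, take $c_1=c_2=1$ and $\theta_1=0$, and let $\theta_2$ stay close to $\pi+2\pi\mathbb Z$ except during very fast full turns.

The proof of (i) uses two lemmas. Normalize $\sum|c_k|^2=1$ and set

$$
z_k=c_ke^{i\theta_k},\qquad P_0=0,\qquad P_k=z_1+\dots+z_k,\qquad\omega_k=\theta_{k+1}'-\theta_k',
$$

$$
A_{jl}=\sum_{j<p<q\le l}\Im(\bar z_pz_q),\qquad A=A_{0K}.
$$

Thus $A_{jl}$ is twice the signed area of the polygon with vertices $P_j,\dots,P_l$.

**Lemma 3.3.** *For $0\le j<l\le K$,*

$$
A_{jl}'=-\sum_{j<k<l}\omega_k\,\Re\big[\overline{(P_k-P_j)}\,(P_k-P_l)\big], \tag{3}
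$$

$$
\big|\,|P_l-P_j|'\,\big|\le\sum_{j<k<l}\omega_k|P_k-P_j|\quad\text{almost everywhere}. \tag{4}
$$

*Moreover,*

$$
|A|\le K/2,\qquad\sum_{k=0}^K|P_k|^2\ge A^2+\tfrac14. \tag{5}
$$

This lemma already explains the length $2\pi$. If $P_K\equiv0$, then (3) and (5) give $A'\le-(A^2+1/4)$. Hence $\arctan 2A$ decreases at rate at least $1/2$, which cannot continue for a time $2\pi$.

If $P_K$ is only small, a vertex near the origin with a very large $\omega_k$ can increase the area quickly. The next lemma shows that such gains are negligible.

**Lemma 3.4.** *Let $0<\eta\le1/100$, and suppose $|P_K|\le(\eta/2K)^{K+1}$ on $[0,2\pi]$. Then for $0\le x_1\le x_2\le2\pi$,*

$$
A(x_2)-A(x_1)\le\eta-(1-54\eta)\int_{x_1}^{x_2}\big(A^2+\tfrac14\big)\,dx.
$$

Theorem 3.2 extends the rate of Theorem 2.5 to all smaller $s$ in one dimension.

**Theorem 3.5.** *Let $n=1$, $0<s\le1/2$ and $K\ge4$. For $N\ge N_0$ and $0\le\varepsilon\le\varepsilon_0$,*

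$$
\mathcal E(N,\varepsilon)\simeq N^{-s}+\sqrt{\varepsilon/N}\simeq N^{-s}.
$$

*The pooled estimator attains this order for suitable constants $L$ and $\tau$.*

For $s<1/2$, the absolute error $N^{1-s}$ exceeds the smallest permitted gap $N^s$. The theorem therefore locates the set of frequencies but does not separate neighboring components.

## 4 Narrow separation in 2D and higher dimensions

### 4.1 The definition of a vanishing system

**Definition 4.1.** Smooth real functions $\Theta_1,\dots,\Theta_K$ on $\mathbb R^n$ form a vanishing system if their first and second derivatives are bounded and

$$
\inf_{y,\ j\ne k}|\nabla\Theta_j(y)-\nabla\Theta_k(y)|>0,\qquad\sum_{k=1}^Ke^{i\Theta_k}\equiv0.
$$

By Theorem 3.2 and a rescaling, there is no vanishing system on the line.

### 4.2 Analysis of vanishing systems

The proofs for this section are in Appendix C.

**Theorem 4.2.** *There is a vanishing system on $\mathbb R^2$.*

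We fix one such system and call its size $K_0$. The construction uses the classical sidebands of frequency modulation: the function $e^{i(u+\frac12\sin u)}$ has a nonzero mean although its frequency is always positive. In the plane, many copies of this wave can point in different directions without their wave vectors meeting. Their average is then almost constant.

**Lemma 4.3.** *For each $\eta>0$ there are $m\ge1$ and $\varphi_1,\dots,\varphi_m\in\mathbb R$ with the following property. Let $q(u)=u+\frac12\sin u$, let $\mu$ be the mean of $e^{iq}$, and put*

$$
\vartheta_l(y)=q\Big(y_1+\frac lmy_2+\varphi_l\Big),\qquad U=\frac1{m\mu}\sum_{l=1}^me^{i\vartheta_l}.
$$

*Then $\mu\neq0$, and $|U-1|+|\nabla U|\le\eta$ on $\mathbb R^2$.*

Three such averages, slightly rotated, form the sides of a closed triangle. This gives Theorem 4.2 and the following consequence.

**Theorem 4.4.** *Let $n\ge2$ and $K\ge K_0$. Suppose that $0<s<1/2$, or that $s=1/2$ and $M$ exceeds an absolute constant. Then $\mathcal E(N,\varepsilon)=1$ for all $N\ge N_0$ and all $\varepsilon\ge0$.*

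Hence, for $n\ge2$, the condition $s>1/2$ is necessary for any consistency theorem that covers all $K$ and $M$, as the theorems of [13] do.

## 5 Conclusion

For $s>1/2$ and $K\ge3$, the accuracy bounds of [13] under small bounded perturbations can be improved to $N^{-s}+\sqrt{\varepsilon/N}$, and no further. For locating the set of wave vectors, the restriction $s>1/2$ can be removed in one dimension. It cannot be removed in higher dimensions when $K\ge K_0$.

We have not determined the smallest possible $K_0$, nor whether $\kappa_K$ must tend to zero. The exact order for $K=2,3$ and $s<1/2$ is also left open. Our upper bounds concern bounded perturbations and band-limited wave packets only.

## A Proofs of the results in Section 2

### A.1 Proof of Lemma 2.6

The operator $\Pi^h_{a,B}$ has norm at most $\|\check h\|_1$ on $L^\infty$, so $e$ contributes $O(\varepsilon)$. Taylor's formula gives

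$$
|f_k(x-y)-f_k(x)e^{-2\pi i\xi_k(x)\cdot y}|\le M|y|+\pi M^2N_k|y|^2.
$$

Hence, for every $B>0$,

$$
\Pi^h_{a,B}f_k(x)=h\Big(\frac{\xi_k(x)-a}B\Big)f_k(x)+O\Big(\frac1B+\frac{N_k}{B^2}\Big). \tag{6}
$$

If $N_k\le2M|a|$, the error is $O(|a|/B^2)$.

Otherwise put $D=N_k/(2M)>|a|\ge2B$. Then $|\xi_k(x)-a|>D$ for all $x$, so the main term in (6) is zero. Applying (6) with $\chi$ and $D$ gives $\|\Pi^\chi_{a,D}f_k\|_\infty\lesssim1/D\le|a|/B^2$. Since $\Pi^h_{a,B}=\Pi^h_{a,B}\Pi^\chi_{a,D}$, the lemma follows. ∎

### A.2 Proof of Lemma 2.7

The hypothesis forces $N$ to be large. Let $|a|\ge N/M$, and put

$$
B=|a|^t\le|a|/2,\qquad\zeta_k=\frac{\xi_k(b)-a}{B},\qquad r=|a|^{1-2t}+\varepsilon.
$$

Then $r$ is small. Since $B\le|a|^s$, at most one $k$ has $|\zeta_k|\le1$. If there is none, Lemma 2.6 shows that $(a,b)$ is not retained. If there is one, then

$$
\Pi^\chi_{a,B}g(b)=\chi(\zeta_k)f_k(b)+O(r),\qquad\Pi^{\zeta\chi}_{a,B}g(b)=\zeta_k\chi(\zeta_k)f_k(b)+O(r).
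$$

The first formula shows that the pair is retained when $a=\xi_k(b)$. For any retained pair, the identity $v_g=a+B\,\Pi^{\zeta\chi}_{a,B}g/\Pi^\chi_{a,B}g$ gives

$$
|v_g(a,b)-\xi_k(b)|\le2MB\,\big|\Pi^{\zeta\chi}_{a,B}g(b)-\zeta_k\Pi^\chi_{a,B}g(b)\big|\lesssim Br.
$$

Finally, $|a|\simeq|\xi_k(b)|$. ∎

### A.3 Tools for the lower bounds

**Two families.** Suppose $\mathbf f,\tilde{\mathbf f}\in F(M,N,K,s)$ and $\|f-\tilde f\|_\infty\le\varepsilon$. Then for each $\tilde\xi\in\Lambda_{\tilde{\mathbf f}}(0)$,

$$
\mathcal E(N,\varepsilon)\ge\min_{\xi\in\Lambda_{\mathbf f}(0)}\frac{|\xi-\tilde\xi|}{|\xi|+|\tilde\xi|}. \tag{7}
$$

Indeed, the data $g=\tilde f$ are compatible with both families. An estimator with worst-case error below $\rho$ must return some $v$ with $|v-\tilde\xi|\le\rho|\tilde\xi|$. This $v$ must also satisfy $|v-\xi|\le\rho|\xi|$ for some $\xi\in\Lambda_{\mathbf f}(0)$. The triangle inequality gives (7).

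**Checking separation.** If $|a-\xi|\le|a|^s$ and $|\xi|\to\infty$, then $|a|\le(1+o(1))|\xi|$. So for large $N$, the separation condition follows from

$$
|\xi_j-\xi_k|\ge3\max\{|\xi_j|,|\xi_k|\}^s\qquad(j\ne k).
$$

**Adding components.** In all our examples the wave vectors have a positive first coordinate. To increase the number of components, we add the plane waves $e^{-2\pi i2^jNx_1}$, $j=1,2,\dots$, to both families. Separation is preserved, and each added wave vector gives a quotient of at least $1/2$ in (7). Thus a lower bound up to constants need only be proved for the smallest $K$.

**Rescaling phases.** Let $\Theta_k$ be smooth, with bounded gradients that are pairwise at least $\gamma$ apart, and with $|\nabla^2\Theta_k|\le H$. For constants $\alpha_k\in[1,2]$, put

$$
f_k(x)=\alpha_k\exp\big(2\pi iNx_1+i\Theta_k(2\pi\Delta x)\big),\qquad\Delta=4N^s/\gamma. \tag{8}
$$

Take $N_k=N$, and let $\mathbf e_1$ be the first coordinate vector. Then

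$$
\xi_k(x)=N\mathbf e_1+\Delta\nabla\Theta_k(2\pi\Delta x),\qquad|\nabla^2\phi_k|\le32\pi H\gamma^{-2}N^{2s-1}. \tag{9}
$$

For large $N$, this family lies in $F(M,N,K,s)$ whenever the last bound is at most $M$.

We also fix a real $\beta\in C_c^\infty(-1,1)$ with $\beta'(0)>0$ and $|\beta|,|\beta'|,|\beta''|\le1$.

### A.4 Proof of Theorem 2.5

*Step 1: the upper bound.* The stated $t$ lies in $(1/2,s]$, and $N^{1-2t}=\max\{N^{1-2s},\varepsilon\}$ is small. By Lemma 2.7, the relative error is at most a constant times

$$
N^{-t}+\varepsilon N^{t-1}\le N^{-s}+2\sqrt{\varepsilon/N}.
$$

*Step 2: the lower bound $\sqrt{\varepsilon/N}$.* For $\varepsilon>0$, take

$$
f=e^{2\pi iNx_1},\qquad\tilde f=f\exp\big(i\varepsilon\sin(\sqrt{N/\varepsilon}\,x_1)\big).
$$

Both are IMTs of type $(M,N)$, and $|f-\tilde f|\le\varepsilon$. Their wave vectors at $0$ differ by $\sqrt{N\varepsilon}/(2\pi)$. Now apply (7).

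*Step 3: the lower bound $N^{-s}$.* This step is valid for $1/2\le s<1$. Let $\Phi_\rho$ be the flow on $\mathbb R^3$ of the vector field

$$
X(\theta)=\big(\sin(\theta_2-\theta_3),\ \sin(\theta_3-\theta_1),\ \sin(\theta_1-\theta_2)\big).
$$

Writing the sines as exponentials shows that $\sum_ke^{i\theta_k}X_k(\theta)=0$. So the flow preserves $\sum_ke^{i\theta_k}$.

Put $\Theta^\rho(y)=\Phi_\rho(-y_1,0,y_1)$. Since $X$ is smooth and periodic,

$$
\Theta^\rho(y)=(-y_1,0,y_1)+\rho\,(-\sin y_1,\ \sin2y_1,\ -\sin y_1)+O(\rho^2),
$$

with the remainder measured in the uniform $C^2$ norm. For small $\rho$, we may use (8) with $\alpha_k=1$, $\gamma=1/2$ and $H=O(\rho)$.

By (9), both $\rho=0$ and $\rho=cN^{1-2s}$ give admissible families if $c>0$ is a small constant. The two families have the same sum. The wave vectors of the first are $N\mathbf e_1$ and $(N\pm\Delta)\mathbf e_1$. At $x=0$, the second has the wave vector

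$$
\big(N+\Delta(2\rho+O(\rho^2))\big)\mathbf e_1.
$$

Its distance from the first three is of order $\Delta\rho\simeq N^{1-s}$. Hence (7) gives $\mathcal E\gtrsim N^{-s}$. ∎

### A.5 Proof of Theorem 2.8

*Step 1: the lower bound.* Let

$$
\Delta=4N^s,\qquad\psi=2\pi\Delta x,\qquad\delta=c\Delta^{-1}\beta(\sqrt{N\Delta}\,x).
$$

For $|x|\le(N\Delta)^{-1/2}$ we have $|\psi|+|\delta|\lesssim\sqrt{\Delta/N}=o(1)$. Define $\tilde\alpha=\cos\psi/\cos(\psi+\delta)$ on this interval and $\tilde\alpha=1$ elsewhere. The pairs

$$
e^{2\pi iNx\pm i\psi}\qquad\text{and}\qquad\tilde\alpha\,e^{2\pi iNx\pm i(\psi+\delta)}
$$

have the same sum. Moreover, $\tilde\alpha=1+o(1)$, $|\delta'|\le c\sqrt{N/\Delta}=o(\Delta)$, and $|\delta''|\le cN$. On the interval,

$$
(\log\tilde\alpha)'=\psi'\big(\tan(\psi+\delta)-\tan\psi\big)+\delta'\tan(\psi+\delta)=O(c).
$$

So both pairs are admissible for small $c$. Their frequencies at $0$ differ by $\delta'(0)/2\pi\simeq N^{(1-s)/2}$, and (7) gives the lower bound.

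*Step 2: a rough comparison.* Consider the estimator that returns the frequencies of any admissible family with the observed sum. We must compare two families with $f_1+f_2=\tilde f_1+\tilde f_2$. Label both by increasing frequency.

Apply Lemma 2.7 with $t=s$ to both families at $a=\xi_k(x)$. It gives a frequency of $\tilde{\mathbf f}$ within $O(N_k^{1-s})$ of $\xi_k(x)$. By (2), this distance is much smaller than $\xi_2-\xi_1$. Hence $|\tilde\xi_k-\xi_k|\lesssim N_k^{1-s}$ and $\tilde N_k\simeq N_k$. Lemma 2.6 with $h=\chi$ and $B=|a|^s/2$ then gives $\tilde f_k-f_k=o(1)$ uniformly.

*Step 3: the components agree up to $O(N^{-s})$.* Put

$$
u=\tilde f_1-f_1=f_2-\tilde f_2,\qquad m_k=\frac{f_k+\tilde f_k}2,\qquad r=\frac{m_2}{m_1},\qquad p_k=\frac{\tilde\alpha_k^2-\alpha_k^2}2.
$$

Then $|m_k|\simeq1$ and $|p_k'|\lesssim1$. Also $p_1=\Re(\bar m_1u)$ and $p_2=-\Re(\bar m_2u)$, so

$$
V:=p_2+p_1\Re r=-\Im r\cdot\Im(\bar m_1u). \tag{10}
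$$

Fix $b$. Let $\nu=\max\{N_1,N_2\}$, let $\Gamma=\xi_2(b)-\xi_1(b)\gtrsim\nu^s$, and let $I=[b-2/\Gamma,b+2/\Gamma]$. On $I$, Step 2 gives

$$
r'/r=2\pi i(\xi_2-\xi_1)+O(\nu^{1-s})=2\pi i\Gamma(1+o(1)).
$$

So $r$ takes a positive and a negative real value on $I$, both of modulus $\simeq1$. By (10), $V$ vanishes at both points. The functions $p_1,p_2$ vary by $O(1/\Gamma)$ on $I$, so subtracting the two equations gives $|p_1|\lesssim1/\Gamma$ on $I$. It follows that $|V'|\lesssim1$ on $I$.

There is a point of $I$ within $O(|\Im r(b)|/\Gamma)$ of $b$ at which $r$ is real, and hence $V=0$. Therefore $|V(b)|\lesssim|\Im r(b)|/\Gamma$. If $\Im r(b)\ne0$, then (10) and the bound on $p_1$ give $|u(b)|\lesssim1/\Gamma\lesssim N^{-s}$. Such points $b$ are dense, so $\|u\|_\infty\lesssim N^{-s}$.

*Step 4: the frequencies.* The principal argument $\delta_k=\arg(\tilde f_k/f_k)$ satisfies $|\delta_k|\lesssim N^{-s}$ and $|\delta_k''|\lesssim N_k$. Landau's inequality $\|\delta_k'\|_\infty^2\le4\|\delta_k\|_\infty\|\delta_k''\|_\infty$ gives $|\tilde\xi_k-\xi_k|\lesssim\sqrt{N_kN^{-s}}$. Dividing by $|\xi_k|\simeq N_k\ge N$ completes the proof. ∎

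## B Proofs of the results in Section 3

### B.1 Proof of Lemma 3.3

For $p<q$,

$$
\Im(\bar z_pz_q)'=\Big(\sum_{p\le k<q}\omega_k\Big)\Re(\bar z_pz_q).
$$

Summing over $p$ and $q$ and collecting the coefficient of $\omega_k$ gives (3). In the same way,

$$
\big(e^{-i\theta_l}(P_l-P_j)\big)'=-ie^{-i\theta_l}\sum_{j<k<l}\omega_k(P_k-P_j),
$$

which gives (4).

Next, $|A|\le\frac12(\sum|c_k|)^2\le K/2$. Put

$$
Z=\sum_{k=1}^K\bar P_{k-1}P_k,\qquad Q=\frac12\sum_{k=1}^K\big(|P_{k-1}|^2+|P_k|^2\big).
$$

Then $\Im Z=A$ and $|Z|\le Q\le\sum|P_k|^2$. Also $1=\sum|P_k-P_{k-1}|^2=2Q-2\Re Z$. Hence $A^2+(Q-\frac12)^2\le Q^2$, that is, $Q\ge A^2+\frac14$. ∎

### B.2 Proof of Lemma 3.4

Put $\lambda=\eta/(2K)$. We divide $[x_1,x_2]$ into consecutive stages. In each stage, we cut the polygon at its vertices near the origin.

*Step 1: definition of a stage.* Suppose a stage starts at $x_0$. Among the $K$ intervals $(\lambda^{j+1},\lambda^j)$, $1\le j\le K$, one contains none of the $K-1$ numbers $|P_1(x_0)|,\dots,|P_{K-1}(x_0)|$. Call it $(\lambda R,R)$, and let

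$$
J=\{0\le k\le K:\ |P_k(x_0)|\le\lambda R\}.
$$

Then $0,K\in J$, and $|P_k(x_0)|\ge R$ for $k\notin J$.

Let $\Sigma(x)$ be the sum of $|P_l(x)-P_j(x)|$ over consecutive elements $j<l$ of $J$. We have $\Sigma(x_0)\le2K\lambda R=\eta R$. Since $P_0=0$, we also have $|P_j|\le\Sigma$ for $j\in J$. Define

$$
D(x)=\int_{x_0}^x\sum_{k\notin J}\omega_k|P_k|^2.
$$

The stage ends when $D$ first equals $\eta R^2$, or at $x_2$ if that comes earlier. In the first case we call it *complete*.

*Step 2: the two groups of vertices stay apart.* We claim that throughout the stage,

$$
\Sigma\le5\eta R,\qquad|P_k|\ge(1-10\eta)R\quad(k\notin J). \tag{11}
$$

By continuity, it suffices to derive (11) at $x$ from the weaker bounds $\Sigma\le R/2$ and $|P_k|\ge R/2$, $k\notin J$, on $[x_0,x]$. These imply

$$
|P_k-P_j|\le2|P_k|\le4|P_k|^2/R\qquad(j\in J,\ k\notin J).
$$

Summing (4) over consecutive elements of $J$ gives $\Sigma(x)\le\eta R+4D(x)/R\le5\eta R$.

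For $k\notin J$, let $j$ be the preceding element of $J$. By (4), $|P_k-P_j|$ changes by at most $4D(x)/R\le4\eta R$. Hence

$$
|P_k(x)|\ge(R-\eta R)-4\eta R-\Sigma(x)\ge(1-10\eta)R.
$$

This proves (11).

*Step 3: the area decreases over a stage.* Let $A^*$ be the sum of $A_{jl}$ over consecutive elements $j<l$ of $J$. By (3), its derivative involves only the gaps $\omega_k$ with $k\notin J$.

For $j,l\in J$ and $k\notin J$, (11) gives $|P_j|,|P_l|\le10\eta|P_k|$. Therefore

$$
\Re\big[\overline{(P_k-P_j)}(P_k-P_l)\big]\ge(1-20\eta-100\eta^2)|P_k|^2\ge(1-25\eta)|P_k|^2,
$$

and so $(A^*)'\le-(1-25\eta)D'$.

Let $Y_1,Y_2,\dots$ be the chords $P_l-P_j$ between consecutive elements of $J$, in order. Then $A-A^*=\sum_{p<q}\Im(\bar Y_pY_q)$, so $|A-A^*|\le\Sigma^2/2\le25\eta^2R^2/2$. Hence the increment of $A$ over the stage is at most

$$
-(1-25\eta)D+25\eta^2R^2,
$$

where $D$ is evaluated at the end of the stage. For a complete stage, this equals $-(1-50\eta)D$. For an incomplete stage, it is at most $-(1-50\eta)D+\eta$.

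*Step 4: summation.* Each complete stage has $D\ge\eta\lambda^{2K}$, and $\sum_k\omega_k|P_k|^2$ is bounded on $[0,2\pi]$. So there are finitely many stages, and only the last can be incomplete.

Using $\omega_k\ge1$, (5), (11) and $R\le1/(2K)$, we obtain

$$
D'\ge A^2+\tfrac14-(K+1)(5\eta R)^2\ge(1-4\eta)\big(A^2+\tfrac14\big).
$$

Adding the increments proves the lemma, since $(1-50\eta)(1-4\eta)\ge1-54\eta$. ∎

### B.3 Proof of Theorem 3.2

*(i)* Normalize $\sum|c_k|^2=1$. Let $p\ge10$ be an integer, put $\eta=p^{-2}$, and suppose that $|P_K|\le(\eta/2K)^{K+1}$ on $[0,2\pi]$.

Divide $[-K/2,K/2]$ into $p$ closed intervals of equal length. For each such interval $I$ that $A$ visits, apply Lemma 3.4 between the first and the last visit. This gives

$$
(1-54\eta)\,\big|\{x:A(x)\in I\}\big|\,\min_{u\in I}\big(u^2+\tfrac14\big)\le K/p+\eta.
$$

Summing over $I$ yields

$$
2\pi\le\frac{1+1/(Kp)}{1-54p^{-2}}\sum_I\frac Kp\,\max_{u\in I}\frac1{u^2+1/4}.
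$$

The right side depends only on $K$ and $p$. As $p\to\infty$, it tends to

$$
\int_{-K/2}^{K/2}\frac{du}{u^2+1/4}=4\arctan K<2\pi.
$$

So some $p=p(K)$ gives a contradiction, and (i) holds with $\kappa_K=(2Kp^2)^{-K-1}$.

*(ii)* Choose $\ell<\ell'<2\pi$. The functions $e^{-ix},1,e^{ix}$ are linearly independent on $(\ell',2\pi)$. Hence there is a smooth periodic function $h=\sum_{k\in\mathbb Z}c_ke^{ikx}$ that vanishes on $[0,\ell']$ and has $(c_{-1},c_0,c_1)=(1,e^{i\pi/4},1)$.

The numbers $e^{-ix},e^{i\pi/4},e^{ix}$ span $\mathbb C$ over $\mathbb R$ for every $x$. So the map

$$
\mathbb R^3\ni\sigma\longmapsto\sum_{|k|\le1}c_ke^{ikx}(e^{i\sigma_k}-1)\in\mathbb C
$$

has a surjective derivative at $0$. Restrict it to the orthogonal complement of the kernel of that derivative, which depends smoothly on $x$. The inverse function theorem and periodicity give a smooth right inverse $\sigma(x,w)$, defined for all $x$ and small $|w|$, with $\sigma(x,0)=0$.

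The tail $w_m(x)=\sum_{|k|>m}c_ke^{ikx}$ tends to $0$ in $C^1$. Put $\theta_k=kx+\sigma_k(x,w_m(x))$ for $|k|\le1$, and $\theta_k=kx$ for $1<|k|\le m$. Then $\sum_{|k|\le m}c_ke^{i\theta_k}=h$, which vanishes on $[0,\ell']$. For large $m$, all gaps $\theta_{k+1}'-\theta_k'$ are at least $\ell/\ell'$. Replacing $x$ by $\ell'x/\ell$ completes the proof. ∎

### B.4 Proof of Theorem 3.5

Since $s\le1/2$, we have $\sqrt{\varepsilon/N}\le N^{-s}$. So it suffices to prove $\mathcal E\simeq N^{-s}$.

*Step 1: choice of constants.* Let $\kappa=\min\{\kappa_1,\dots,\kappa_K\}$ and $\tau=\kappa/(2M)$. The error in Lemma 2.6 for $B=B_j$ is $O(L^{-2}|a|^{2s-1}+\varepsilon)=O(L^{-2}+\varepsilon)$. Choose $L\ge2M^2$ and $\varepsilon_0$ so that this error is at most $\tau/2$. Then choose $N_0$ so that, for all $|a|\ge N_0/M$,

$$
B_K\le|a|/4,\qquad M^2T\le1/4,\qquad KMT\le\tau/2.
$$

Put $I=[b,b+T]$ and $d_k(x)=|\xi_k(x)-a|$. Since $|\xi_k'|\le MN_k\le M^2(|a|+d_k(b))$, we have

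$$
|d_k(x)-d_k(b)|\le B_0+d_k(b)/4\qquad(x\in I).
$$

Consequently, for $1\le j\le K$ and $x\in I$,

$$
d_k(b)<B_j/4\ \Longrightarrow\ d_k(x)\le B_j/2,\qquad d_k(b)\ge2B_j\ \Longrightarrow\ d_k(x)\ge B_j. \tag{12}
$$

*Step 2: there are no spurious frequencies.* Suppose $d_k(b)\ge2B_K$ for all $k$. By (12), all main terms in Lemma 2.6 vanish on $I$, so $a\notin S(g,b)$. Thus every $a\in S(g,b)$ lies within $2B_K$ of some $\xi_k(b)$. Then $|a|\simeq|\xi_k(b)|$, and the relative error is $O(N^{-s})$.

*Step 3: no frequency is missed.* Let $a=\xi_l(b)$. The $K$ intervals $[B_j/4,2B_j)$ are disjoint, and $d_l(b)=0$. So one of them contains no $d_k(b)$. For this $j$, let $C=\{k:d_k(b)<B_j/4\}$, which contains $l$. By (12) and Lemma 2.6,

$$
\Big|\Pi^\chi_{a,B_j}g-\sum_{k\in C}f_k\Big|\le\tau/2\quad\text{on }I.
$$

For $k\in C$ we have $|\xi_k|\ge|a|/2$ on $I$. By (2), these frequencies are pairwise more than $|a|^s/2=1/T$ apart, so they keep their order on $I$. After rescaling $I$ to $[0,2\pi]$, Theorem 3.2 gives

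$$
\max_{x\in I}\Big|\sum_{k\in C}\alpha_k(b)e^{2\pi iN_k\phi_k(x)}\Big|\ge\kappa/M=2\tau.
$$

Replacing $\alpha_k(b)$ by $\alpha_k(x)$ changes the sum by at most $KMT\le\tau/2$. Hence $a\in S(g,b)$, and the upper bound is proved.

*Step 4: the lower bound.* For $s=1/2$, use Step 3 of Section A.4. Now let $s<1/2$.

The function $u(y)=\arcsin(\frac12\sin y)$ satisfies $1/4<u'\le1/2$ near $[-1,1]$. Extend it from $[-1,1]$ to a smooth function on $\mathbb R$ with $1/4\le u'\le1/2$ and bounded $u''$. Take

$$
(\Theta_1,\dots,\Theta_4)=(-y,\ \pi-u,\ u,\ \pi+y),\qquad(\alpha_1,\dots,\alpha_4)=(1,2,2,1).
$$

The derivatives of these phases are at least $\gamma=1/2$ apart, and

$$
\sum_k\alpha_ke^{i\Theta_k}=4i\sin u-2i\sin y=0\qquad(|y|\le1).
$$

By (9), the family (8) is admissible, with $|\phi_k''|=o(1)$. Its sum vanishes for $|2\pi\Delta x|\le1$.

Now add $(2\pi\Delta)^{-2}\beta(2\pi\Delta x)$ to every $\phi_k$. The gaps do not change, and the new family is admissible. Its sum is the old sum times a factor that equals $1$ wherever the old sum is nonzero. So the two sums are equal.

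At $x=0$, every frequency has increased by $N\beta'(0)/(2\pi\Delta)\simeq N^{1-s}$. Applying (7) to the largest new frequency gives $\mathcal E\gtrsim N^{-s}$. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Lemma 4.3

The function $q$ is odd, and $\cos u\cos(\frac12\sin u)$ is the derivative of a periodic function. Therefore

$$
\mu=\frac1{2\pi}\int_0^{2\pi}\cos q(u)\,du=-\frac1{2\pi}\int_0^{2\pi}\sin u\,\sin\big(\tfrac12\sin u\big)\,du<0.
$$

We may assume $\eta\le1$. Choose the $\varphi_l$ independently and uniformly in $[0,2\pi]$. Consider the real and imaginary parts of $U-1$, $\partial_1U$ and $\partial_2U$. At a fixed point, each of these six functions is an average of $m$ independent, centered variables bounded by an absolute constant. By Hoeffding's inequality [4], it exceeds $\eta/12$ in modulus with probability at most $2e^{-cm\eta^2}$, where $c>0$ is absolute.

The six functions have absolute Lipschitz constants. They have period $2\pi$ in $y_1$ and period $2\pi m$ in $y_2$. Hence they are all bounded by $\eta/6$ on $\mathbb R^2$ if they are bounded by $\eta/12$ on a suitable grid of $O(m\eta^{-2})$ points. The latter fails with probability $O(m\eta^{-2}e^{-cm\eta^2})$, which is less than $1$ for large $m$. ∎

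### C.2 Proof of Theorem 4.2

Consider the equation

$$
e^{i\sigma_1}w_1+e^{i\sigma_2}w_2+e^{i\sigma_3}w_3=0,\qquad\sigma_3=0.
$$

It holds at $w=(1,1,1)$ with $(\sigma_1,\sigma_2)=(2\pi/3,-2\pi/3)$. There the derivatives in $\sigma_1$ and $\sigma_2$ are $ie^{\pm2\pi i/3}$, which are independent over $\mathbb R$. The implicit function theorem gives smooth real solutions $\sigma_j(w)$ for $w$ near $(1,1,1)$ in $\mathbb C^3$.

Let $(\lambda_1,\lambda_2,\lambda_3)=(-1,1,5)$, take $U$ from Lemma 4.3, and put

$$
\delta_j(y)=\sigma_j\big(U(\lambda_1y),U(\lambda_2y),U(\lambda_3y)\big).
$$

Fix $\eta$ so small that these functions are defined on $\mathbb R^2$ and $|\nabla\delta_j|\le1/4$. Define $K_0=3m$ phases by

$$
\Theta_{jl}(y)=\delta_j(y)+\vartheta_l(\lambda_jy),\qquad1\le j\le3,\quad1\le l\le m.
$$

Their gradients are smooth and doubly periodic, so their first and second derivatives are bounded. Moreover,

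$$
\sum_{j,l}e^{i\Theta_{jl}(y)}=m\mu\sum_je^{i\delta_j(y)}U(\lambda_jy)=0.
$$

It remains to check separation. Since $1/2\le q'\le3/2$, the derivative $\partial_1\Theta_{jl}$ lies within $1/4$ of $\lambda_j[1/2,3/2]$. These three intervals are at least $1$ apart. So gradients with different $j$ are at least $1/2$ apart.

For equal $j$ and $l\ne l'$, the term $\nabla\delta_j$ cancels. The difference of the gradients is

$$
\lambda_j\big(r\,(1,l/m)-r'(1,l'/m)\big)\qquad\text{with }r,r'\in[1/2,3/2].
$$

Its inner product with $(-l'/m,1)$ is $\lambda_jr(l-l')/m$. Hence its length is at least $1/(3m)$. ∎

### C.3 Proof of Theorem 4.4

Extend the vanishing system to $\mathbb R^n$, constant in the remaining variables. Its separation $\gamma$ and its Hessian bound $H$ are absolute constants.

For $N'\ge N$, apply (8) with $N'$ in place of $N$ and $\alpha_k=1$. By (9), the resulting family $\mathbf f^{N'}$ lies in $F(M,N,K_0,s)$ for large $N$, provided that $s<1/2$, or that $s=1/2$ and $M\ge32\pi H\gamma^{-2}$. Its sum is zero, and its wave vectors are $N'\mathbf e_1+O((N')^s)$.

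Add the same $K-K_0$ plane waves to $\mathbf f^N$ and $\mathbf f^{N'}$, as in Section A.3. The two families have the same sum. For fixed $N$, the right side of (7) tends to $1$ as $N'\to\infty$. Hence $\mathcal E\ge1$, and the trivial estimator gives equality. ∎

The failure does not come from allowing unbounded $N_k$. Replacing $x$ by $-x$ in $\mathbf f^N$ gives a second decomposition of zero with $N_k=N$ and wave vectors $-N\mathbf e_1+O(N^s)$.
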